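# ε-Henig Saddle Points without Interior Points: The Multipliers Needed beyond Locally Convex Spaces

Claude

*Autonomous unpublished manuscript*

We consider set-valued optimization problems with a closed convex upper image and an objective that is bounded below. We assume no interior point of either ordering cone, no constraint qualification, and no local convexity. Multipliers take values in a universally complete vector lattice $E$, and the error $\epsilon$ is enlarged by an arbitrarily small amount. Firstly, we determine all $E$ for which the $\epsilon$-Henig saddle point theorem holds, both for vectorially closed problems in linear spaces of a given dimension and for closed problems in topological vector spaces of a given density. In each case, one problem about a sum of square roots decides the matter for the whole class. Secondly, we prove that real multipliers suffice for all such problems in separable topological vector spaces exactly in the dimensions below the additivity of Lebesgue measure. Finally, we derive converse and strong duality theorems.

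## 1. Introduction

Every saddle point theorem in set-valued optimization rests on a separation theorem and inherits its hypotheses. Li [1] treated Benson proper efficiency in locally convex spaces. Adán and Novo [2] dispensed with the topology by using the algebraic interior and the vector closure. Zhou et al. [3] brought $\epsilon$-Henig proper efficiency into this setting. Zhou [4] then proved saddle point and duality theorems for it, with the aim of carrying the theory from locally convex spaces to linear spaces.

Among later works, Cuong and Tran [5] obtain Lagrangian duality in linear spaces under a Slater condition. Khanh et al. [6] give algebraic conditions for conic linear duality and relate them to weak closedness in dual pairs. García-Castaño and Melguizo-Padial [7] replace linear multipliers by convex processes.

However, [4] assumes that both ordering cones have nonempty algebraic interior. For such a cone, the algebraic interior and the vector closure are the interior and the closure in the finest locally convex topology [8, Proposition 1.3]. The separation argument is therefore still a locally convex one.

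Without interior points, vectorially closed convex sets can be separated from outside points in countable dimension [9], but not in general in uncountable dimension [10]. Even the closed positive cone of $L^p[0,1]$, $0<p<1$, admits no nonzero positive linear functional. On the other hand, every directed Archimedean ordered space embeds in a universally complete vector lattice, through its Dedekind completion and the Maeda–Ogasawara theorem [11]. This suggests lattice-valued multipliers. But that lattice is built from the given cone, and the embedding does not tell us which prescribed lattices will serve.

We answer this question for problems with a closed convex upper image and an objective bounded below, allowing an arbitrarily small enlargement of $\epsilon$. Let $E$ be a universally complete vector lattice and $\kappa$ an infinite cardinal.

1. The saddle point theorem with $E$-valued multipliers holds for all vectorially closed problems of dimension at most $\kappa$ if and only if $E$ has a summable family of $\kappa$ weak units.
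2. It holds for all closed problems in topological vector spaces of density at most $\kappa$ if and only if some such family dominates every vector of $\ell^{1/2}(\kappa)$. One lattice with the countable chain condition serves all separable spaces.
3. With real multipliers, it holds for all closed problems in separable topological vector spaces of dimension at most $\kappa$ if and only if $\kappa$ is less than the additivity of Lebesgue measure. Random multipliers have the same threshold.

In the first two statements, a multiplier for one explicit problem yields multipliers for all the others.

Section 2 collects notation and lemmas. Section 3 proves the three statements above. Section 4 treats duality, including problems whose objective space is $E$ itself.

## 2. Preliminaries

All linear spaces are real, dimension means Hamel dimension, and $\mathbb N=\{0,1,\dots\}$. We write $\operatorname{cone}(K)=\{tk: t\ge0,\ k\in K\}$, and $\operatorname{cor}(K)$ is the algebraic interior of $K$. Let $C\subseteq Y$ be a nontrivial pointed convex cone and $D\subseteq Z$ a convex cone. Both may have empty algebraic interior.

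**Definition 1** (see [2, 9]). A subset $K$ of a linear space $W$ is *v-closed* if $w\in K$ whenever $w+t_nh\in K$ for some $h\in W$ and some $t_n\downarrow0$. A set is open in the *finite topology* of $W$ if its intersection with each finite-dimensional subspace is open in that subspace.

A convex set is v-closed exactly when it is closed in the finite topology. Indeed, every closure point of a finite-dimensional convex set is reached along a segment from a relative interior point. A set that is closed in some vector topology is v-closed.

**Definition 2** (see [3]). A convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some balanced, absorbent, convex set $V$. Put $C_V(B)=\operatorname{cone}(B+V)$. For $\epsilon\in C$, a point $\bar y\in K\subseteq Y$ is *$\epsilon$-Henig properly minimal* in $K$ if, for some such $V$,
$$\operatorname{cone}(K-\bar y+\epsilon)\cap(-C_V(B))=\{0\}.\tag{1}$$

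Except in Theorem 21, $B$ is a fixed base of $C$.

Let $Q$ be a nonempty extremally disconnected compact Hausdorff space. Throughout, $E=C^\infty(Q)$ is the space of continuous functions $Q\to[-\infty,\infty]$ that are finite on a dense open set. Real numbers are identified with constant functions. Up to isomorphism, these spaces are exactly the nonzero universally complete vector lattices. They include $\mathbb R$ and the space $L^0(\mu)$ of random variables on a probability space.

We use the following standard facts [11, 12].

- Every continuous real function on a dense open subset of $Q$ extends to an element of $E$.
- Sums and products in $E$ are computed pointwise wherever their terms are finite.
- $E$ is Dedekind complete, and hence Archimedean: if $a+tb\ge0$ for all real $t>0$, then $b\ge0$.
- Every sublinear map from a linear space into $E$ majorizes a linear map (Hahn–Banach–Kantorovich).

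A *weak unit* is an element of $E_+$ that is positive on a dense set. An *$E$-seminorm* is a subadditive map $p:W\to E_+$ with $p(tw)=|t|p(w)$. We write $L^+(Z,E)$ for the set of linear maps that send $D$ into $E_+$.

Fix an infinite cardinal $\kappa$ and put $I=\mathbb N\times\kappa$. For $z\in\mathbb R^I$, let
$$\sigma(z)=\sum_{i\in I}\sqrt{|z_i|}.$$
The space $\ell^{1/2}(I)=\{z:\sigma(z)<\infty\}$ carries the metric $\sigma(z-z')$. Its unit vectors $e_i$ span the subspace $\mathbb R^{(I)}$.

**Definition 3.** The class $\mathcal L_\kappa$ consists of the linear spaces of dimension at most $\kappa$, each with its finite topology. Its *test space* is $\mathbb R^{(I)}$. The class $\mathcal T_\kappa$ consists of the topological vector spaces that have a dense subset of cardinality at most $\kappa$. Its *test space* is $\ell^{1/2}(I)$.

The first lemma is a form of the sandwich theorem [12].

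**Lemma 4.** *Let $p$ be an $E$-seminorm on $W$. Let $\Gamma\subseteq E\times W$ be nonempty and convex, with $a+p(w)\ge0$ for all $(a,w)\in\Gamma$. Then some linear $T:W\to E$ satisfies $a+Tw\ge0$ for all $(a,w)\in\Gamma$.*

*Proof.* Put $P(u)=\inf\{a+p(u+w):(a,w)\in\operatorname{cone}(\Gamma)\}$. Every term is at least $-p(u)$, so the infimum exists. Since $\operatorname{cone}(\Gamma)$ is a convex cone, $P$ is sublinear. A linear map $T\le P$ satisfies $-Tw\le P(-w)\le a$ on $\Gamma$. □

Call $\varphi:Q\to[0,\infty]$ *tame* if every nonempty open set contains a nonempty open set on which $\varphi$ is bounded.

**Lemma 5.** *A tame function is majorized on a dense open set by an element of $E_+$. Consequently, let $H$ be a basis of $W$, let $0\in U\subseteq W$, and let $\varphi_h$ $(h\in H)$ be tame. Suppose that, for every $q\in Q$ and every finite sum with nonzero coefficients,*
$$\sum_h|t_h|\varphi_h(q)<1\quad\Longrightarrow\quad\sum_ht_hh\in U.\tag{2}$$
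*Then some $E$-seminorm $p$ satisfies $p(w)\ge1$ for all $w\notin U$.*

*Proof.* Take a maximal disjoint family of nonempty open sets on each of which $\varphi$ is bounded. Its union is dense. Choosing a bound on each member gives a continuous function on the union, which extends to some $\hat\varphi\in E_+$.

Now put $p(\sum t_hh)=\sum|t_h|\hat\varphi_h$. If $w\notin U$, then (2) gives $p(w)\ge1$ on a dense open set, and hence everywhere. □

Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null.

**Lemma 6** (see [13] and [14, Section 5]). *Let $g:\mathbb N\to\mathbb N\setminus\{0\}$ tend to infinity. Say that $\mathcal F\subseteq\mathbb N^{\mathbb N}$ is $g$-localized if there are sets $R_n$ with $|R_n|\le g(n)$ such that each $f\in\mathcal F$ satisfies $f(n)\in R_n$ for all large $n$. The least cardinality of a family that is not $g$-localized is $\operatorname{add}(\mathcal N)$.*

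## 3. ε-Henig Saddle Points

Let $A$ be a nonempty set, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. Consider
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to}\quad x\in S:=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$
A pair $(\bar x,\bar y)$ is an *$\epsilon$-Henig properly efficient element* if $\bar x\in S$, $\bar y\in F(\bar x)$, and $\bar y$ is $\epsilon$-Henig properly minimal in $F(S)$. The *upper image* of (VP) is
$$\Omega=\bigcup_{x\in A}(F(x)+C)\times(G(x)+D).\tag{3}$$
Note that $(v,0)\in\Omega$ if and only if $v\in F(S)+C$.

**Definition 7.** Let $\mathcal K$ be $\mathcal L_\kappa$ or $\mathcal T_\kappa$. Problem (VP) is *$\mathcal K$-closed* if the following conditions hold.

(a) $\Omega$ is convex.

(b) $\Omega$ is closed in a topology that makes $Y\times Z$ a member of $\mathcal K$.

(c) Some linear functional $y_0^*$ with $y_0^*\ge1$ on $B$ is bounded below on $F(A)$.

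For $\mathcal L_\kappa$, condition (b) says that $\dim(Y\times Z)\le\kappa$ and $\Omega$ is v-closed. Condition (c) holds whenever $F(A)$ has a lower bound with respect to $C$, since separating $0$ from $B+V$ gives a functional with positive infimum on $B$.

**Definition 8.** Let $\Lambda:Y\to E$ be linear with $\Lambda\ge1$ on $B$, and let $T\in L^+(Z,E)$. The pair $(\Lambda,T)$ *supports* $v\in Y$ if
$$\Lambda(y-v)+Tz\ge0\qquad(x\in A,\ y\in F(x),\ z\in G(x)).\tag{4}$$
It is an *$\epsilon$-Henig multiplier* at $(\bar x,\bar y)$ if it supports $\bar y-\epsilon$. It forms an *$\epsilon$-Henig saddle point* with $\bar x\in A$, $\bar y\in F(\bar x)$, and $\bar z\in G(\bar x)$ if
$$\Lambda(\bar y-\epsilon)+T'\bar z\ \le\ \Lambda\bar y+T\bar z\ \le\ \Lambda(y+\epsilon)+Tz\tag{5}$$
for all $T'\in L^+(Z,E)$, $x\in A$, $y\in F(x)$, and $z\in G(x)$.

For $E=\mathbb R$, these notions give the objects of [4]. Fix $b\in B$, and put $\bar Tz=(Tz/\Lambda b)\,b$ and $V=\{y:|\Lambda y|\le1/2\}$. Then $\bar T(D)\subseteq C$, $\Lambda\bar T=T$, and $\Lambda>0$ on $C_V(B)\setminus\{0\}$. Hence a multiplier gives (1) for $K=\bigcup_x(F(x)+\bar TG(x))$. When $0\in G(\bar x)$, this is the conclusion of [4, Lemma 15]. When $F(\bar x)$ and $G(\bar x)$ are singletons, (5) likewise makes $(\bar x,\bar T)$ a saddle point in the sense of [4, Definition 10].

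**Proposition 9.**

(a) *An $\epsilon$-Henig multiplier at $(\bar x,\bar y)$, where $\bar y\in F(\bar x)$, satisfies (5) for every $\bar z\in G(\bar x)\cap(-D)$.*

(b) *A pair satisfying (5) is a $2\epsilon$-Henig multiplier at $(\bar x,\bar y)$.*

(c) *If $v$ is supported, then $(v-F(S))\cap(C\setminus\{0\})=\emptyset$. If also $\operatorname{cor}(C)\ne\emptyset$ and $S\ne\emptyset$, then $\operatorname{cone}(F(S)-v)\cap(-C_V(B))=\{0\}$ for some $V$ as in Definition 2.*

*Proof.* (a) We have $T'\bar z\le0$, and (4) gives $\Lambda\epsilon+T\bar z\ge0$. This proves the left inequality. The right one follows from (4) and $T\bar z\le0$.

(b) Take $T'=0$ in (5).

(c) Choosing $z\in G(x)\cap(-D)$ in (4) gives $\Lambda(y-v)\ge0$ for $y\in F(S)$. On each nonzero element of $C$, the value of $\Lambda$ is at least a positive constant. This proves the first assertion.

Now let $c_0\in\operatorname{cor}(C)$, and choose $q$ with $(\Lambda c_0)(q)<\infty$. Each $|\Lambda y|$ is bounded by a real multiple of $\Lambda c_0$. Thus $y^*(y)=(\Lambda y)(q)$ defines a real linear functional. It is at least $1$ on $B$ and nonnegative on $F(S)-v$. Take $V=\{y:|y^*(y)|\le1/2\}$. □

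We now introduce the test problem. Let $Z$ be a subspace of $\ell^{1/2}(I)$ containing $\mathbb R^{(I)}$, and let $D$ be its cone of nonnegative vectors. Fix any $z^0\in D$ with $\sigma(z^0)\le1/4$. With $Y=\mathbb R$, $C=\mathbb R_+$, $B=\{1\}$, and $A=D$, consider
$$\text{(SQ)}\qquad\min\ \bigl(-\min\{1,\sigma(x)\}\bigr)\quad\text{subject to}\quad x-z^0\in-D.$$
The pair $(z^0,-\sigma(z^0))$ is a $0$-Henig properly efficient element, which we call the solution. The upper image is
$$\{(y,z):z+z^0\in D,\ y\ge-\min\{1,\sigma(z+z^0)\}\}.$$
It is convex and closed in the metric topology, because $\sigma$ is continuous and is concave on $D$. Thus (SQ) on the test space of $\mathcal K$ is $\mathcal K$-closed.

Call a family $(a_i)_{i\in I}$ in $E_+$ *summable* if all its finite sums are at most $1$. Say that it *dominates* $z\in\mathbb R^I$ if there is $c\in E_+$ with
$$|z_i|\le c\,a_i\qquad(i\in I).\tag{6}$$
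It dominates all of $\mathbb R^{(I)}$ exactly when every $a_i$ is a weak unit.

**Lemma 10.** *If (SQ) has an $E$-valued $\tfrac12$-Henig multiplier at its solution, then a summable family in $E$ dominates every $z\in D$.*

*Proof.* For $x\in D$ with $\sigma(x)=1$, inequality (4) gives
$$Tx\ge Tz^0+\bigl(\tfrac12-\sigma(z^0)\bigr)\Lambda(1)\ge\tfrac14.$$
Replace $T$ by $4T$. By homogeneity,
$$Tx\ge\sigma(x)^2\qquad(x\in D).\tag{7}$$
In particular $Te_i\ge1$. Put $a_i=1/Te_i$.

Let $J\subseteq I$ be finite, and let $q$ be a point at which every $Te_i$, $i\in J$, is finite. Apply (7) to $x=\sum_{i\in J}a_i(q)^2e_i$ and evaluate at $q$. For $s=\sum_{i\in J}a_i(q)$, this gives $s\ge s^2$, so $s\le1$. Such points $q$ are dense, and therefore the family is summable.

If $z\in D$, then $z-z_ie_i\in D$. Hence $z_iTe_i\le Tz$, and (6) holds with $c=Tz$. □

The next two lemmas turn a summable family into seminorms. We first note a property of any summable family. For $n\ge1$, put
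$$I_n(q)=\{i:a_i(q)>1/n\}.\tag{8}$$
This set has fewer than $n$ elements, and $I_n(q')\supseteq I_n(q)$ for all $q'$ near $q$. In a given nonempty open set, choose $q$ with $|I_n(q)|$ maximal. It follows that every nonempty open set contains a nonempty open set on which $I_n$ is constant.

**Lemma 11.** *Suppose that $E$ has a summable family $(a_i)_{i\in I}$ of weak units. For every $W\in\mathcal L_\kappa$ and every open set $U\ni0$ in $W$, some $E$-seminorm is at least $1$ outside $U$.*

*Proof.* Identify a basis $H$ of $W$ with a subset of $I$. To each finite chain $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_n$ of finite subsets of $H$, we assign a number $\rho(H_1,\dots,H_n)>0$. We do this by recursion on $n$, so that the box
$$\Bigl\{\sum_{h\in H_n}t_hh:\ |t_h|\le\rho(H_1,\dots,H_k)\text{ for }h\in H_k\setminus H_{k-1},\ 1\le k\le n\Bigr\}\tag{9}$$
lies in $U$. This is possible because the preceding box is a compact subset of the relatively open set $U\cap\operatorname{span}H_n$.

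Put $H_n(q)=H\cap I_n(q)$. If $k$ is the first index with $h\in H_k(q)$, set
$$\varphi_h(q)=1/\rho(H_1(q),\dots,H_k(q)).$$
If there is no such index, set $\varphi_h(q)=\infty$.

Since $a_h$ is a weak unit, any nonempty open set can be shrunk so that $a_h>1/n$ on it for some $n$. It can then be shrunk so that $I_1,\dots,I_n$ are constant on it. There $\varphi_h$ is a finite constant, so $\varphi_h$ is tame.

If $\sum|t_h|\varphi_h(q)<1$, all the vectors $h$ involved lie in one set $H_n(q)$. The vector $\sum t_hh$ then belongs to the box (9) of the chain $H_1(q),\dots,H_n(q)$. Thus (2) holds, and Lemma 5 applies. □

For $f:\mathbb N\to\kappa$, let $z^f\in\ell^{1/2}(I)$ have the entry $4^{-n}$ at $(n,f(n))$ for each $n$, and zeros elsewhere.

**Lemma 12.** *Let $W\in\mathcal T_\kappa$, let $H$ be a basis of $W$, and let $U\ni0$ be open. There are functions $f_h:\mathbb N\to\kappa$ $(h\in H)$ with the following property. If a summable family in $E$ dominates every $z^{f_h}$, then some $E$-seminorm is at least $1$ outside $U$.*

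*Proof.* Choose a continuous F-seminorm $\|\cdot\|$ on $W$ with $\{w:\|w\|<1\}\subseteq U$ [15, Chapter 2]. Thus $\|\cdot\|$ is subadditive, $\|tw\|\le\|w\|$ for $|t|\le1$, and $\|tw\|\to0$ as $t\to0$.

Let $\Delta$ be a dense set of cardinality at most $\kappa$. List $\Delta\cup(\Delta-\Delta)$ as $(s_\alpha)_{\alpha<\kappa}$, allowing repetitions. For $h\in H$, choose $d_n\in\Delta$ with $\|h-d_n\|\le32^{-n-1}/2$. Choose $f_h$ so that $s_{f_h(0)}=d_0$ and $s_{f_h(n)}=d_n-d_{n-1}$ for $n\ge1$. Then
$$\|s_{f_h(n)}\|\le32^{-n}\quad(n\ge1),\qquad\Bigl\|h-\sum_{n\le k}s_{f_h(n)}\Bigr\|\to0\quad(k\to\infty).\tag{10}$$

Suppose that the summable family $(a_i)$ dominates $z^{f_h}$ with the factor $c_h\in E_+$. For each integer $m\ge1$, choose a real number $r(h,m)\ge1$ such that
$$\|s_{f_h(n)}/r(h,m)\|\le8^{-m}/3\qquad(0\le n<m).\tag{11}$$
If $c_h(q)<\infty$, let $m_h(q)$ be the least $m\ge1$ with $c_h(q)\le2^m$, and put $\varphi_h(q)=r(h,m_h(q))$. Otherwise put $\varphi_h(q)=\infty$. On a set where $c_h$ is bounded, $\varphi_h$ takes finitely many finite values. Hence $\varphi_h$ is tame.

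To verify (2), let $w=\sum t_hh$ and $\sum|t_h|\varphi_h(q)<1$. Write $m_h=m_h(q)$ and $r_h=\varphi_h(q)$. Evaluating (6) at $q$ gives
$$a_{(n,f_h(n))}(q)\ge4^{-n}2^{-m_h}\qquad(n\in\mathbb N).\tag{12}$$
Put $w_k=\sum_h\sum_{n\le k}t_hs_{f_h(n)}$. Split its terms into two groups, according as $n<m_h$ or $n\ge m_h$. Within each group, collect the terms having the same pair $(n,\alpha)=(n,f_h(n))$.

Consider a pair $(n,\alpha)$ in the first group. Among the vectors $h$ that contribute to it, choose one with the least $r_h$. The collected coefficient has absolute value at most $1/r_h$. By (11) and (12), the collected term has F-seminorm at most
$$8^{-m_h}/3\le a_{(n,\alpha)}(q)/3.$$
By summability, the first group contributes at most $1/3$ to $\|w_k\|$.

In the second group we have $n\ge1$, and (12) gives $a_{(n,\alpha)}(q)\ge8^{-n}$. For each $n$, therefore, at most $8^n$ values of $\alpha$ occur. Each collected coefficient has absolute value at most $\sum|t_h|\le1$. By (10), this group contributes at most
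$$\sum_{n\ge1}8^n\,32^{-n}=1/3.$$

Thus $\|w_k\|\le2/3$. Since $\|w-w_k\|\to0$ by (10), we get $\|w\|\le2/3$, so $w\in U$. Lemma 5 completes the proof. □

We can now prove the main theorem.

**Theorem 13.** *Let $\mathcal K$ be $\mathcal L_\kappa$ or $\mathcal T_\kappa$, and let $Z_0$ be its test space. For $E=C^\infty(Q)$, the following statements are equivalent.*

(i) *In every $\mathcal K$-closed problem, each $v\notin F(S)+C$ is supported by an $E$-valued pair.*

(ii) *In every $\mathcal K$-closed problem, if $(\bar x,\bar y)$ is an $\epsilon$-Henig properly efficient element, $\bar z\in G(\bar x)\cap(-D)$, and $\epsilon'\in\epsilon+(C\setminus\{0\})$, then some $E$-valued pair forms an $\epsilon'$-Henig saddle point with $\bar x,\bar y,\bar z$.*

(iii) *Problem (SQ) on $Z_0$ has an $E$-valued $\tfrac12$-Henig multiplier at its solution.*

(iv) *Some summable family in $E$ dominates every vector of $Z_0$.*

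(v) *For every $W\in\mathcal K$ and every open set $U\ni0$ in $W$, some $E$-seminorm is at least $1$ outside $U$.*

(vi) *For every $W\in\mathcal K$ and every nonempty closed convex set $K\subseteq W\setminus\{0\}$, some linear map $W\to E$ is at least $1$ on $K$.*

*Proof.* (i)⇒(ii). Suppose that $\bar y-\epsilon'=y+c$ with $y\in F(S)$ and $c\in C$. Then $y-\bar y+\epsilon=-(\epsilon'-\epsilon)-c$ is a nonzero element of $-C\subseteq-C_V(B)$, contrary to (1). Hence $\bar y-\epsilon'$ is supported, and Proposition 9(a) applies.

(ii)⇒(iii). Apply (ii) to (SQ) with $\epsilon=0$ and $\epsilon'=1/4$, and use Proposition 9(b).

(iii)⇒(iv). This follows from Lemma 10, since $|z|\in Z_0$ whenever $z\in Z_0$.

(iv)⇒(v). Use Lemma 11 for $\mathcal L_\kappa$ and Lemma 12 for $\mathcal T_\kappa$.

(v)⇒(vi). Take $U=W\setminus K$, and apply Lemma 4 to $\Gamma=\{-1\}\times K$.

(vi)⇒(i). The set $\Omega-(v,0)$ is closed and convex and does not contain the origin. Hence there are linear maps $\Lambda_0:Y\to E$ and $T_0:Z\to E$ with
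$$\Lambda_0(y-v)+T_0z\ge1\qquad((y,z)\in\Omega).$$
Since $\Omega+(C\times D)\subseteq\Omega$ and $E$ is Archimedean, $\Lambda_0\ge0$ on $C$ and $T_0\ge0$ on $D$. By Definition 7(c), there is a real $M>0$ with $y_0^*(y-v)\ge-M$ on $F(A)$. Put $\Lambda=M\Lambda_0+y_0^*$ and $T=MT_0$. Then $\Lambda\ge1$ on $B$, and (4) holds. □

*Remark 14.* The constraint qualification of [4] does not remove the need for condition (iv). That qualification asks that the vector closure of $\operatorname{cone}(G(A)+D)$ be $Z$. It holds for (SQ) on $\ell^{1/2}(I)$ when $I$ is countable and all $z^0_i>0$. Indeed, given $z$, choose $t_i\to\infty$ with $h=(t_i|z_i|)\in\ell^{1/2}(I)$. For each $t>0$, the vector $z+th$ has only finitely many negative entries, so it lies in $\operatorname{cone}(D-z^0)$.

The enlargement of $\epsilon$ is also needed. For the one-dimensional version of (SQ) with $z^0=0$, a $0$-Henig multiplier would satisfy $T(1)\ge x^{-1/2}$ for all $0<x\le1$, which is impossible in $E$.

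Lattices satisfying Theorem 13 exist, but no single lattice serves every $\kappa$. Recall that $E$ has the *countable chain condition* if every disjoint family of nonempty open subsets of $Q$ is countable.

**Proposition 15.**

(a) *For every $\kappa$, some $E$ satisfies the conditions of Theorem 13 for both $\mathcal L_\kappa$ and $\mathcal T_\kappa$. For $\kappa=\aleph_0$, it can be chosen with the countable chain condition.*

(b) *Let $\nu$ be infinite, and suppose that every disjoint family of nonempty open subsets of $Q$ has cardinality at most $\nu$. If $E$ satisfies those conditions for $\mathcal L_\kappa$ or $\mathcal T_\kappa$, then $\kappa\le\nu$.*

*Proof.* (a) Order $P=\{u\in\ell^1(I):u\ge0,\ \|u\|_1<1\}$ coordinatewise, and declare its upward closed subsets open. Let $Q$ be the Stone space of the complete Boolean algebra of regular open subsets of $P$. As usual [16, Chapter 14], each $u\in P$ determines a nonempty clopen set $[u]\subseteq Q$, with the following properties:

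- $[u']\subseteq[u]$ whenever $u'\ge u$;
- every nonempty open set contains some $[u]$;
- finitely many sets $[u]$ have a common point exactly when their indices have a common upper bound in $P$.

Put $a_i=\sup\{u_i\mathbf 1_{[u]}:u\in P\}$ in $E$. Let $J\subseteq I$ be finite, and choose any $u^i\in P$ for $i\in J$. The third property gives $\sum_{i\in J}u^i_i\mathbf 1_{[u^i]}\le1$. Taking suprema shows that $(a_i)$ is summable.

Let $z\in\ell^{1/2}(I)\subseteq\ell^1(I)$. For every $u\in P$, there is $\delta>0$ with $u+\delta|z|\in P$. On $[u+\delta|z|]$ we have $|z_i|\le a_i/\delta$ for all $i$. Hence the function
$$q\mapsto\inf\{t>0:|z_i|\le t\,a_i(q)\text{ for all }i\}$$
is tame, and Lemma 5 supplies the factor $c$ in (6). This proves condition (iv) for both classes.

Suppose that $I$ is countable. Since $\ell^1(I)$ is separable, every uncountable subset of $P$ contains distinct $u,u'$ with $\|u\|_1\le1-\delta$ and $\|u-u'\|_1<\delta$ for some $\delta>0$. Then $u\vee u'\in P$, so $[u]$ meets $[u']$. This proves the countable chain condition.

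(b) Take a summable family of weak units indexed by $I$. For each $n$, consider the finite sets that occur as a constant value of $I_n$ on a nonempty open set. Different values occur on disjoint open sets, so there are at most $\nu$ of them. Each $i\in I$ belongs to one of these values for some $n$, by the observation following (8). Hence $\kappa=|I|\le\nu$. □

Next we determine how far real and random multipliers reach.

**Theorem 16.** *Let $E=\mathbb R$, or $E=L^0(\mu)$ for a probability measure $\mu$, and let $\nu$ be an infinite cardinal. Consider the problems that satisfy Definition 7(a) and (c) and have $\dim(Y\times Z)\le\nu$.*

(a) *The conclusion of Theorem 13(ii) holds for all such problems with $\Omega$ v-closed if and only if $\nu=\aleph_0$.*

(b) *It holds for all such problems with $\Omega$ closed in a separable vector topology if and only if $\nu<\operatorname{add}(\mathcal N)$.*

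*Proof.* If a summable family $(a_i)$ in $L^0(\mu)$ dominates $z$, then so does the real summable family $(\int a_i\,d\mu)$. Indeed, choose a real $M>0$ with $\mu(c\le M)\ge1/2$ in (6). Then $|z_i|\le2M\int a_i\,d\mu$. It therefore suffices to consider real summable families.

(a) A summable family of positive real numbers exists exactly on countable index sets. Apply Theorem 13 to $\mathcal L_\nu$.

(b) Take $\kappa=\aleph_0$, so that $I=\mathbb N\times\mathbb N$.

*Sufficiency.* Let $W=Y\times Z$ and let $U\ni0$ be open. Lemma 12 gives at most $\nu$ functions $f_h$. By Lemma 6, they are localized by sets $R_n$ with $|R_n|\le2^n$. Put
$$a_{(n,k)}=\tfrac16\bigl(2^{-n-k}+4^{-n}\mathbf 1_{R_n}(k)\bigr).$$
These numbers are positive, and their sum is at most $1$. For each $h$, we have $4^{-n}\le6a_{(n,f_h(n))}$ for all large $n$. Thus the family dominates every $z^{f_h}$, and statement (v) of Theorem 13 holds for $W$. The proofs of (v)⇒(vi)⇒(i)⇒(ii) use only this one space, so the conclusion follows.

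*Necessity.* Suppose that $\nu\ge\operatorname{add}(\mathcal N)$. By Lemma 6, choose a family $\mathcal F$ of cardinality $\operatorname{add}(\mathcal N)$ that is not $g$-localized for $g(n)=8^n$. Let $Z\subseteq\ell^{1/2}(I)$ be spanned by the unit vectors and the vectors $z^f$, $f\in\mathcal F$. This space is separable and has dimension at most $\nu$.

Assume that the conclusion holds for (SQ) on $Z$. By Proposition 9(b) and Lemma 10, some real summable family $(a_i)$ dominates all these $z^f$. Put $R_n=\{k:a_{(n,k)}\ge8^{-n}\}$, so that $|R_n|\le8^n$. From $4^{-n}\le c_f\,a_{(n,f(n))}$ we obtain $f(n)\in R_n$ whenever $2^n\ge c_f$. This contradicts the choice of $\mathcal F$. □

The proof also shows that $\operatorname{add}(\mathcal N)$ is the least dimension of a separable topological vector space in which some closed convex set cannot be strongly separated from an outside point by any linear functional, continuous or not. The continuum hypothesis gives $\operatorname{add}(\mathcal N)=\aleph_1$, while Martin's axiom gives $\operatorname{add}(\mathcal N)=2^{\aleph_0}$ [17]. For $\nu=\aleph_1$, the saddle point statement in (b) is therefore independent of ZFC.

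The following theorem recovers feasibility and efficiency from a saddle point, without the assumption $\operatorname{cor}(D)\ne\emptyset$ made in [4].

**Theorem 17.** *Let $E$ satisfy the conditions of Theorem 13 for $\mathcal K$. Let $Z\in\mathcal K$, and let $D$ be closed. If (5) holds, then $\bar x\in S$ and $(\bar y-2\epsilon-F(S))\cap(C\setminus\{0\})=\emptyset$. If also $\operatorname{cor}(C)\ne\emptyset$, then $(\bar x,\bar y)$ is a $2\epsilon$-Henig properly efficient element of (VP).*

*Proof.* Suppose that $\bar z\notin-D$. By Theorem 13(vi), some linear map $T_1$ is at least $1$ on $\bar z+D$. Then $T_1\in L^+(Z,E)$ and $T_1\bar z\ge1$. Taking $T'=nT_1$ in (5) and letting $n\to\infty$ gives a contradiction. Thus $\bar x\in S$. The rest follows from Proposition 9(b) and (c). □

Three ideas in this section come from earlier work. The recursive choice of boxes in Lemma 11 is the classical argument for the finite topology in countable dimension [9]. Coding by rapidly convergent series, used in Lemma 12, is familiar from the theory of $\operatorname{add}(\mathcal N)$ [13, 14]. The ordered set in Proposition 15 is a variant of the amoeba order of Martin and Solovay [17]. The Boolean-valued view of $E$ as a field of real numbers [18] suggested combining them, but the proofs do not use it.

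## 4. ε-Duality

Let $\Phi$ be the set of all $v\in Y$ supported by an $E$-valued pair. The dual problem is
$$\text{(VD)}\qquad\max\ \Phi.$$
Following [4], we call $v\in\Phi$ an *$\epsilon$-efficient point* of (VD) if $(\Phi-v-\epsilon)\cap(C\setminus\{0\})=\emptyset$. Proposition 9(c) gives weak duality for every $E$ and every problem:
$$(\Phi-F(S))\cap(C\setminus\{0\})=\emptyset.\tag{13}$$

**Theorem 18** (converse duality). *Let $E$ satisfy the conditions of Theorem 13 for $\mathcal K$, and let (VP) be $\mathcal K$-closed. Every $0$-efficient point $v$ of (VD) belongs to $F(S)$ and is minimal in $F(S)$. If $\operatorname{cor}(C)\ne\emptyset$, it is $0$-Henig properly minimal there.*

*Proof.* Let $b\in B$. For $t>0$ we have $v+tb\notin\Phi$, so $(v+tb,0)\in\Omega$ by Theorem 13(i). Since $\Omega$ is v-closed, $v=y+c$ for some $y\in F(S)$ and $c\in C$. By (13), $c=0$. Now apply Proposition 9(c). □

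Unlike [4, Theorem 20], this result does not assume in advance that the dual point is a primal value.

**Theorem 19** ($\epsilon$-strong duality). *The conditions of Theorem 13 are equivalent to the following statement. In every $\mathcal K$-closed problem, if $(\bar x,\bar y)$ is an $\epsilon$-Henig properly efficient element and $\epsilon'\in\epsilon+(C\setminus\{0\})$, then $\bar y-\epsilon'$ is an $\epsilon'$-efficient point of (VD).*

*Proof.* The proof of (i)⇒(ii) shows that $\bar y-\epsilon'\in\Phi$, and (13) gives its $\epsilon'$-efficiency. Conversely, applying the statement to (SQ) with $\epsilon=0$ and $\epsilon'=1/2$ gives Theorem 13(iii). □

In linear spaces, the dual feasible set has an algebraic description even without convexity, closedness, or boundedness.

**Theorem 20.** *Let $\dim(Y\times Z)\le\kappa$, and let $E$ have a summable family of $\kappa$ weak units. Then $v\in\Phi$ if and only if the origin lies outside the smallest v-closed convex set containing*
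$$\operatorname{cone}(\Omega-(v,0))+(B\times\{0\}).\tag{14}$$

*Proof. Necessity.* If $(\Lambda,T)$ supports $v$, then $\{(y,z):\Lambda y+Tz\ge1\}$ contains (14) and omits the origin. This set is convex, and it is v-closed because $E$ is Archimedean.

*Sufficiency.* Theorem 13(vi) gives linear maps with $\Lambda y+Tz\ge1$ on (14). Hence $\Lambda\ge1$ on $B$. The Archimedean property gives $\Lambda(y-v)+Tz\ge0$ on $\Omega$, and then $T\ge0$ on $D$. □

Finally, let the objective space be $E$ itself. The Lagrangian is then $F(x)+TG(x)$, as in [4], and no auxiliary range is involved. This is the setting of convex programming in Dedekind complete vector lattices, usually treated under a Slater or general position condition [12].

**Theorem 21.** *The conditions of Theorem 13 are equivalent to the following statement. Let $Y=E$, $C=E_+$, and $Z\in\mathcal K$, and let $\Omega$ be convex. Let $\bar y\in F(S)$ and $\epsilon\in E_+$. Suppose that some open set $U\ni0$ in $Z$ satisfies*
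$$y\ge\bar y-\epsilon\quad\text{whenever }(y,z)\in\Omega\text{ and }z\in U.\tag{15}$$
*Then there is $T\in L^+(Z,E)$ such that $F(x)+TG(x)\subseteq\bar y-\epsilon+E_+$ for all $x\in A$.*

*Proof.* Take an $E$-seminorm $p$ that is at least $1$ outside $U$. Let $(y,z)\in\Omega$, and let $q$ be a point at which $y$, $\bar y$, $\epsilon$, and $p(z)$ are finite. Put $t=1+p(z)(q)$. Then $p(z/t)(q)<1$, so $z/t\in U$.

By convexity, $(\bar y+(y-\bar y)/t,\ z/t)\in\Omega$. Thus (15) gives $y-\bar y+t\epsilon\ge0$. Evaluating at $q$ and using the density of such points, we obtain
$$y-\bar y+\epsilon+\epsilon\,p(z)\ge0.$$
Apply Lemma 4 to the $E$-seminorm $\epsilon p$ and the set $\Omega-(\bar y-\epsilon,0)$. This gives a linear $T$ with $y-\bar y+\epsilon+Tz\ge0$ on $\Omega$. Since $\{\bar y\}\times D\subseteq\Omega$, the map $T$ is positive.

Conversely, regard (SQ) on the test space, with $z^0=0$, as a problem with values in $E$. It satisfies (15) with $\bar y=0$, $\epsilon=1/2$, and $U=\{z:\sigma(z)<1/2\}$. The resulting $T$, together with $\Lambda(t)=t$, is a $\tfrac12$-Henig multiplier. Lemma 10 now gives Theorem 13(iv). □

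## 5. Conclusions

For problems with a closed convex upper image and an objective bounded below, $\epsilon$-Henig saddle points and duality survive the loss of interior points and local convexity, up to an arbitrarily small enlargement of $\epsilon$. The price is a larger range for the multipliers. Theorem 13 identifies the universally complete ranges that work, and Theorem 16 gives the exact dimensions in which real or random multipliers always suffice. We make no claim that the multipliers are continuous. Characterizing the admissible ranges among vector lattices that are not universally complete is left open.
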